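\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{pbm}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A short proof of the representer theorem for kernel machines with two layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, Dinuzzo's representer theorem for kernel machines with two layers is derived from a one-line orthogonality identity, used once per layer. The argument needs no coordinates and quotes no other representer theorem. It covers arbitrary losses and non-decreasing extended-valued regularizers. Finite kernel expansions are obtained whenever the spans of the kernel sections are closed, in particular when the hidden and output spaces are finite dimensional. In general the optimal layers lie in the closures of these spans, and a counterexample shows that the closures cannot be removed. Finally, the same identity gives the equivalence between a linear second layer and multiple kernel learning, without the convexity, sub-differentials and weak compactness of the original proof.
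\end{abstract}

\section{Introduction} \label{sec01}

Representer theorems locate the solutions of regularization problems over a reproducing kernel Hilbert space (RKHS) in the span of the kernel sections at the data \cite{Kimeldorf71, Scholkopf01, Micchelli05}. Dinuzzo \cite{Dinuzzo10} extended this principle to compositions
\[
f = f_2 \circ f_1, \qquad f_1: X \rightarrow Z, \qquad f_2: Z \rightarrow Y,
\]
where $X$ is a set and $Z$, $Y$ are real Hilbert spaces. The main result \cite[Theorem 1]{Dinuzzo10} says that both layers of an optimal architecture can be taken to be kernel expansions, the second being centered at the hidden values $f_1(x_i)$. A companion result \cite[Theorem 2]{Dinuzzo10} identifies the case of a linear second layer with \emph{multiple kernel learning}.

The original proof quotes the vector-valued representer theorem for $f_2$ and then for $f_1$, leaving implicit that the second step does not move the centers chosen in the first. The simplest self-contained proof we know is that of Bohn, Rieger and Griebel \cite[Theorem 1]{Bohn19}, for any number of layers with finite dimensional ranges and for finite, strictly increasing regularizers. They project all the layers simultaneously, expand in a basis of each range to see that sampled values are preserved, and iterate this identity through the composition. A version for Hilbert-valued layers is stated in \cite[Theorem 6]{Laforgue19}, and a recursive projection argument starting at the input layer is used for superposition networks in \cite{Chen26}.

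The proof below changes one layer at a time, from the input to the output, and reads off the centers of the second layer only after the first is final. No basis is chosen, and no compatibility between the two steps has to be checked. Orthogonal projection is the classical tool for such results, so the gain over \cite{Bohn19} on the representer theorem is a shorter proof under weaker hypotheses, and not a new mechanism. The gain is larger for multiple kernel learning. Since the first step only has to preserve what the second layer can see, it can project onto a smaller subspace. This replaces the convex analysis in \cite{Dinuzzo10}, and the two theorems become consequences of a single identity.

The representer theorem is presented in section \ref{sec02}, together with a correction that its original statement needs when $Z$ or $Y$ is infinite dimensional. Multiple kernel learning is treated in section \ref{sec03}. Proofs are collected in the Appendix and use no result of \cite{Dinuzzo10}.

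\section{The representer theorem, one layer at a time} \label{sec02}

Let $\mathcal{H}$ be an RKHS of functions from a set $T$ into a Hilbert space $W$. The only property of its operator-valued kernel $K$ that we use is the defining one: $K(\cdot,t)u \in \mathcal{H}$ and
\begin{equation}\label{E01}
\langle h(t), u\rangle_W = \langle h, K(\cdot,t)u \rangle_{\mathcal{H}}, \qquad h \in \mathcal{H}, \quad t \in T, \quad u \in W.
\end{equation}
The center of a kernel section is always written as the second argument. The classical projection step \cite{Kimeldorf71, Scholkopf01} is used in the following form.

\begin{lem}\label{LEM1}
Let $t_1, \ldots, t_{\ell} \in T$ and $U \subseteq W$. If $g$ is the orthogonal projection of $f \in \mathcal{H}$ onto the closed span of $\{K(\cdot,t_i)u : 1 \leq i \leq \ell,\ u \in U\}$, then $f(t_i)-g(t_i)$ is orthogonal to $U$ for every $i$. In particular, $g(t_i) = f(t_i)$ when $U = W$.
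\end{lem}

Now let $\mathcal{H}_1$ and $\mathcal{H}_2$ be RKHS of functions $X \rightarrow Z$ and $Z \rightarrow Y$, with kernels $K^1$ and $K^2$. Fix inputs $x_1, \ldots, x_{\ell} \in X$, arbitrary losses $L_i: Y \rightarrow \mathbb{R}_+$, and non-decreasing regularizers $R_1, R_2: \mathbb{R}_+ \rightarrow \mathbb{R}_+ \cup \{+\infty\}$, neither of them identically $+\infty$.

\begin{pbm}\label{PBM01}
Minimize over $\mathcal{H}_1 \times \mathcal{H}_2$ the functional
\[
J(f_1,f_2) := \sum_{i=1}^{\ell} L_i\left(f_2(f_1(x_i))\right) + R_1(\|f_1\|_{\mathcal{H}_1}) + R_2(\|f_2\|_{\mathcal{H}_2}).
\]
\end{pbm}

\noindent The kernel expansions on the first layer, and those on the second for a given first layer $g$, form the subspaces
\[
V_1 := \Big\{ \sum_{i=1}^{\ell} K^1(\cdot,x_i)a_i : a_i \in Z \Big\}, \qquad
V_2(g) := \Big\{ \sum_{i=1}^{\ell} K^2(\cdot,g(x_i))b_i : b_i \in Y \Big\}.
\]

\begin{thm}\label{THM1}
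Given any $(f_1,f_2) \in \mathcal{H}_1 \times \mathcal{H}_2$, let $g_1$ be the orthogonal projection of $f_1$ onto $\overline{V_1}$, and $g_2$ that of $f_2$ onto $\overline{V_2(g_1)}$. Then
\[
J(g_1,g_2) \leq J(f_1,f_2).
\]
Hence, if $(f_1,f_2)$ solves Problem \ref{PBM01}, so does $(g_1,g_2)$, and the two solutions coincide when $R_1$ and $R_2$ are strictly increasing. If $V_1$ and $V_2(g_1)$ are closed, as is always the case for finite dimensional $Z$ and $Y$, then
\begin{equation}\label{E02}
g_1(x) = \sum_{i=1}^{\ell} K^1(x,x_i)a_i, \qquad g_2(z) = \sum_{i=1}^{\ell} K^2(z,g_1(x_i))b_i
\end{equation}
for some $a_i \in Z$ and $b_i \in Y$, and the input-output map is
\begin{equation}\label{E03}
(g_2 \circ g_1)(x) = \sum_{i=1}^{\ell} K(x,x_i)b_i, \qquad K(x,x') := K^2(g_1(x),g_1(x')).
\end{equation}
\end{thm}

\noindent For finite dimensional $Z$ and $Y$, this contains \cite[Theorem 1]{Dinuzzo10} with no added hypothesis, as well as the remarks made there on projections of minimizers and on strictly increasing regularizers. The spaces $\mathcal{H}_1$ and $\mathcal{H}_2$ may have any dimension. The inequality holds for all pairs, optimal or not, which will be used to prove existence in section \ref{sec03}.

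\subsection{Infinite dimensional hidden and output spaces} \label{sec02.1}

The span of the sections at $t_1, \ldots, t_{\ell}$ is also closed, for any $W$, when the kernel is a scalar kernel $k$ times the identity. Indeed, if $e_1, \ldots, e_r$ is an orthonormal basis of the span of the $k(\cdot,t_i)$, then $(u_1, \ldots, u_r) \mapsto \sum_j e_j(\cdot)u_j$ maps the complete space $W^r$ isometrically onto the span of the sections.

In \cite{Dinuzzo10}, the expansions (\ref{E02}) are asserted for all kernels and all Hilbert spaces $Z$ and $Y$, although the accompanying discussion treats the spans as finite dimensional. In that generality the assertion is false. Let $I$ denote the function equal to $0$ on $[0,1]$ and to $+\infty$ on $(1,+\infty)$.

\begin{lem}\label{LEM2}
There is an instance of Problem \ref{PBM01} with continuous kernels, the square loss and $R_1 = R_2 = I$, which has a unique solution $(f_1,f_2)$, and for which $f_1 \notin V_1$ and $f_2 \notin V_2(f_1)$. If discontinuous kernels and losses are allowed, the same can happen with $R_1(t) = R_2(t) = t^2$.
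\end{lem}

\noindent Thus neither closure can be removed from Theorem \ref{THM1}. By the second part of the Lemma, the general statement of \cite[Theorem 6]{Laforgue19} needs a similar proviso.

\section{Multiple kernel learning by a smaller projection} \label{sec03}

Take $Z = \mathbb{R}^m$ and $Y = \mathbb{R}$. Given positive semi-definite scalar kernels $\widetilde{K}_1, \ldots, \widetilde{K}_m$ on $X$ and a matrix $S = \textrm{diag}\{s_1, \ldots, s_m\}$ with all $s_k > 0$, set
\[
K^1 = \textrm{diag}\{\widetilde{K}_1, \ldots, \widetilde{K}_m\}, \qquad K^2(z,z') = z^T S z'.
\]
The elements of $\mathcal{H}_2$ are the maps $z \mapsto z^T S w$, with squared norm $w^T S w$. Let $\lambda > 0$ and let the losses be lower semi-continuous. Unlike in \cite{Dinuzzo10}, they need not be convex.

\begin{pbm}\label{PBM02}
Solve Problem \ref{PBM01} for these kernels, with $R_1(t) = \lambda t^2/2$ and $R_2 = I$.
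\end{pbm}

\noindent To state the corresponding kernel learning problem, define
\[
Q(y) := \sum_{i=1}^{\ell} L_i(y_i), \qquad G(d)_{ij} := \sum_{k=1}^{m} d_k s_k \widetilde{K}_k(x_i,x_j).
\]

\begin{pbm}\label{PBM03}
\[
\min_{c \in \mathbb{R}^{\ell},\, d \in \mathbb{R}^m} \left( Q(G(d)c) + \frac{\lambda}{2} c^T G(d) c \right), \quad \textrm{ subject to } \quad d_k \geq 0, \quad \sum_{k=1}^{m} d_k \leq 1.
\]
\end{pbm}

\begin{thm}\label{THM2}
Problem \ref{PBM02} has a solution $(g_1,g_2)$ of the form
\begin{equation}\label{E04}
g_1(x) = \sum_{j=1}^{\ell} c_j K^1(x,x_j) S w, \qquad g_2(z) = z^T S w,
\end{equation}
so that the $k$-th component of $g_1$ is $s_k w_k h_k$, where $h_k := \sum_j c_j \widetilde{K}_k(\cdot,x_j)$. With $d_k := s_k w_k^2$, the pair $(c,d)$ solves Problem \ref{PBM03}. Moreover, (\ref{E03}) holds with
\begin{equation}\label{E05}
K(x,x') = \sum_{k=1}^{m} d_k\, s_k^2\, h_k(x) h_k(x').
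\end{equation}
\end{thm}

\noindent This is \cite[Theorem 2]{Dinuzzo10}, with the factor $s_k^2$, which is missing from the formula printed there, restored in (\ref{E05}). Its substance is that all the components of $g_1$ share one coefficient vector $c$. In \cite{Dinuzzo10} this comes from a sub-differential inclusion, and in \cite{Rakotomamonjy08} the analogous fact comes from Lagrangian duality. Here it is Lemma \ref{LEM1} with $U = \{Sw\}$, the only direction of the hidden space that the second layer sees.

For fixed $w$, this step is the classical argument for general bounded linear functionals, see \cite{Kimeldorf71, Dinuzzo12}. It is closely related to Aronszajn's description of sums of kernels \cite{Aronszajn50} and to the feature space view of kernel learning \cite{Micchelli07}. That a diagonal kernel followed by a fixed linear map produces a combination of kernels with squared weights is also observed, for least squares and support vector machines, in \cite[Section 8.1]{Minh16}.

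\section{Conclusions} \label{sec04}

Both theorems on kernel machines with two layers follow by projecting the first layer and then the second. Keeping every direction of the hidden space gives the representer theorem, while keeping the single direction seen by a linear second layer gives multiple kernel learning. With infinite dimensional hidden or output spaces, the same proof places optimal layers in the closed spans of the kernel sections, and finite expansions may fail to exist.

\appendix

\section*{Appendix (proofs)}

Recall that an orthogonal projection $g$ of $f$ satisfies $\|g\| \leq \|f\|$, with equality only if $g = f$.

\medskip
\noindent \textbf{Proof of Lemma \ref{LEM1}}

By (\ref{E01}), $\langle f(t_i)-g(t_i), u \rangle_W = \langle f-g, K(\cdot,t_i)u \rangle_{\mathcal{H}} = 0$ for all $u \in U$.

\medskip
\noindent \textbf{Proof of Theorem \ref{THM1}}

By Lemma \ref{LEM1}, $g_1$ agrees with $f_1$ at the points $x_i$, and $g_2$ agrees with $f_2$ at the points $g_1(x_i)$. So neither replacement changes a loss term, and neither increases a norm:
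\[
J(f_1,f_2) \geq J(g_1,f_2) \geq J(g_1,g_2).
\]
At a minimizer these values are finite, because $J(0,0) < +\infty$, and they are equal. Strictly increasing regularizers then force $\|g_k\| = \|f_k\|$, that is $g_k = f_k$, for $k=1,2$. If the two subspaces are closed, then $g_1 \in V_1$ and $g_2 \in V_2(g_1)$, which is (\ref{E02}). Setting $z = g_1(x)$ gives (\ref{E03}).

\medskip
\noindent \textbf{Proof of Lemma \ref{LEM2}}

Let $\ell = 1$, let $Z = Y$ be the space of square-summable sequences, and let $D = \textrm{diag}\{1, 1/2, 1/3, \ldots\}$, an injective self-adjoint operator. Let $u$ be the unit vector proportional to $(1, 1/2, 1/3, \ldots)$ with positive entries. It is not in the range of $D$, since non-zero constant sequences are not square-summable. Put $v := Du$, $\varphi(z) := \exp(-\|z-v\|^2)$, and
\[
K^1(x,x') = D^2, \qquad K^2(z,z') = \varphi(z)\varphi(z')D^2.
\]
As one checks from (\ref{E01}), $\mathcal{H}_1$ consists of the constant functions $f_1 = Dp$ with norm $\|p\|$, and $\mathcal{H}_2$ of the functions $f_2 = \varphi(\cdot)Dq$ with norm $\|q\|$, where $p,q \in Z$.

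With $L_1(y) = \|y-v\|^2$ and $R_1 = R_2 = I$, the non-negative functional $J$ vanishes exactly when
\[
\varphi(Dp)\,q = u, \qquad \|p\| \leq 1, \qquad \|q\| \leq 1.
\]
Since $\|u\| = 1$, $\varphi(v) = 1$ and $0<\varphi < 1$ elsewhere, this holds if and only if $p = q = u$. For this unique solution, $f_1 \in V_1$ would mean $Du = D^2 a$, and $f_2 \in V_2(f_1)$ would mean $Du = D^2 b$. Either equation puts $u$ in the range of $D$, a contradiction.

For the second claim, let $\varphi$ equal $1$ at $v$ and $0$ elsewhere, let $L_1$ equal $0$ at $v$ and $3$ elsewhere, and take $R_1(t) = R_2(t) = t^2$. Then $J = 2$ at $p = q = u$ and $J \geq 3$ at every other pair. The unique solution is again $p = q = u$, and the same contradiction applies.

\medskip
\noindent \textbf{Proof of Theorem \ref{THM2}}

On the finite dimensional space $V_1 \times \mathcal{H}_2$, the functional $J$ is lower semi-continuous, is finite at the origin and has bounded sublevel sets. Its minimizers there form a non-empty compact set $M$, and they solve Problem \ref{PBM02} by the inequality of Theorem \ref{THM1}. Pick $(f_1,g_2) \in M$ with $\|g_2\|_{\mathcal{H}_2}$ as small as possible, and write $g_2(z) = z^T S w$.

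Apply Lemma \ref{LEM1} to $f_1$ at the points $x_i$, with $U = \{Sw\}$. The projection $g_1$ has the form (\ref{E04}) and satisfies $g_2(g_1(x_i)) = g_2(f_1(x_i))$, so that $(g_1,g_2) \in M$. By Theorem \ref{THM1}, this pair stays in $M$ when $g_2$ is projected onto $V_2(g_1)$. The norm of $g_2$ cannot decrease, hence $g_2 \in V_2(g_1)$ and (\ref{E03}) holds. The kernel is
\[
K(x,x') = g_1(x)^T S g_1(x') = \sum_{k=1}^{m} s_k^3 w_k^2\, h_k(x) h_k(x'),
\]
which is (\ref{E05}).

Finally, take any $(c,w)$, and define $(g_1,g_2)$ by (\ref{E04}) and $d_k = s_k w_k^2$. Since $(Sw)^T K^1(x_i,x_j) Sw = G(d)_{ij}$, we have
\[
g_2(g_1(x_i)) = (G(d)c)_i, \qquad \|g_1\|_{\mathcal{H}_1}^2 = c^T G(d) c, \qquad \|g_2\|_{\mathcal{H}_2}^2 = \sum_{k=1}^{m} d_k.
\]
Every $d \geq 0$ arises in this way, from $w_k = \sqrt{d_k/s_k}$. Thus Problem \ref{PBM03} is Problem \ref{PBM02} restricted to the pairs (\ref{E04}), and the solution found above solves it.

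\end{document}
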